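# Maximal quadratic-free sets for systems of quadratic inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersection cut for a set $S$ is derived from a convex set whose interior avoids $S$, and the strongest cuts come from the maximal such sets. Muñoz and Serrano constructed maximal $S$-free sets that allow efficient separation when $S$ is defined by one quadratic inequality. All maximal sets for one inequality have since been characterized. We extend the construction to $k$ quadratic inequalities. For every fixed $k$, we compute in polynomial time the intersection cut of a set that is maximal for the whole system, provided that each inequality is violated or tight at the point to be separated, or is concave. For bilinear systems, every infeasible point can be separated in this way. The main tool is a sharp Carathéodory-type theorem that holds modulo a suitable subspace. Under the Exponential Time Hypothesis, the exponent of our running time is optimal up to a constant factor.

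## 1 Introduction

Cutting planes are usually derived from one constraint at a time, and in doing so they ignore how the constraints interact. In this paper we study how to use several non-convex quadratic constraints at once.

Consider the problem
$$\min\{f^{\mathsf T}s : s\in P\cap S\},$$
where $P\subseteq\mathbb R^p$ is a polyhedron and $S\subseteq\mathbb R^p$ is closed. Let $\bar s\notin S$ be a vertex of an LP relaxation. We translate the problem so that $\bar s=0$. The LP provides rays $r_1,\dots,r_N$ that generate a cone containing the feasible region.

A convex set $C$ is *$S$-free* if $\operatorname{int}(C)\cap S=\emptyset$. If also $0\in\operatorname{int}(C)$, then every point $\sum_j\theta_jr_j\in S$ with $\theta\ge0$ satisfies the *intersection cut*
$$\sum_{j=1}^N\rho_C(r_j)\,\theta_j\ge1,\qquad\text{where }\rho_C(r)=\inf\{\alpha>0: r/\alpha\in C\}.\tag{1}$$
Enlarging $C$ can only decrease the coefficients. One therefore wants an inclusion-wise *maximal* $S$-free set whose coefficients can be computed efficiently.

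We consider
$$S=\{s\in\mathbb R^p: q_i(s)\le0,\ i=1,\dots,k\},\qquad q_i(s)=s^{\mathsf T}Q_is+2b_i^{\mathsf T}s+c_i,\tag{2}$$
with arbitrary symmetric matrices $Q_i$. Constraint $i$ is *violated*, *tight* or *slack* when $c_i=q_i(0)$ is positive, zero or negative, respectively. At least one constraint is violated. The standard approach keeps one violated constraint and discards the others. The resulting set is $S$-free but in general not maximal, and the loss can be arbitrarily large (Example 1).

### 1.1 Literature review

Intersection cuts are due to Tuy [Tuy64] and Balas [Bal71]. For $k=1$, Muñoz and Serrano [MS19, Theorems 8 and 10] constructed a maximal $S$-free set around any infeasible point, with a closed form that makes separation efficient. Chmiela, Muñoz and Serrano [CMS23] implemented and strengthened these cuts. Muñoz, Paat and Serrano then characterized all maximal sets through non-expansive functions, first for a homogeneous inequality [MPS25] and recently for an arbitrary one [MPS26]. All these maximality results concern a single inequality.

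For several inequalities, Dey, Muñoz and Serrano [DMS22] and Blekherman, Dey and Sun [BDS24] study when aggregations describe the convex hull. Xu and Pokutta [XP26] derive valid inequalities from the joint range of two quadratics. Bienstock, Chen and Muñoz [BCM20] obtain maximal sets for the set of outer products, which lives in an extended space and does not depend on the constraints. We know of no earlier efficient construction of maximal $S$-free sets for general systems of two or more violated quadratic inequalities.

We borrow several ideas.

- Projecting out a lineality space is central in [MS19].
- The greedy procedure of Section 2.1 is a form of sequential lifting [Pad73].
- The inertia of aggregations is a classical invariant of quadratic systems [AL12]. Lemma 3 is a penalty argument of the kind used to bound the index of a Lagrangian in second-order optimality conditions [Aru00].
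- Theorem 2 has precursors in the basic solutions of reverse convex programs [HJ80] and in copositivity criteria for matrices with few positive eigenvalues [Väl86].
- Feasibility of a fixed number of quadratic constraints can be decided in polynomial time [Bar93, GP05].

The last result does not by itself solve our problem, because it is NP-hard to decide whether a simplex meets $S$, even for $k=1$.

### 1.2 Contribution

Our main result is a construction of maximal $S$-free sets for the system (2), together with an algorithm for their intersection cuts (Theorems 3 and 4). For an input of encoding length $\sigma$, which includes the requested precision, the running time is $\sigma^{O(k+\delta)}$. The *defect* $\delta$ is a difference of two eigenvalue counts (Definition 1). It satisfies

- $\delta=0$ if every constraint is violated or tight;
- $\delta\le1$ if every slack constraint is linear or concave;
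- $\delta\le1$ for every system of bilinear equations and inequalities, at every infeasible point.

Thus efficient separation with maximal sets extends from one violated quadratic inequality to any fixed number of them. We assume nothing about their signatures, and we need neither boundedness nor a constraint qualification. For $k=1$ the construction reduces to a closed formula, as in [MS19].

The structural result behind this is Theorem 2. Modulo an explicit subspace $L$, whether a convex hull is $S$-free can be tested $k+\delta$ points at a time. This also lets us find the best cut among all maximal sets whose interior contains $L$ (Theorem 5). For $\delta=0$, the number $k$ is sharp, the problem is NP-hard when $k$ is part of the input, and the exponent $O(k)$ is optimal under the Exponential Time Hypothesis (Theorem 6).

There are two limitations. For $k\ge2$ our sets are given by an exact membership procedure rather than a formula, and they depend on the order in which points are examined. Also, with arbitrary slack constraints the defect can be large. The construction remains correct in that case, but our time bound is not polynomial.

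### 1.3 Notation

We write $\operatorname{conv}$, $\operatorname{int}$ and $\operatorname{cl}$ for convex hull, interior and closure, and we let $\Delta(X)=\operatorname{conv}(X\cup\{0\})$. If $\Omega$ lies in an affine subspace $A$, then $\partial_A\Omega$ is its boundary in $A$. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th unit vector, and $\mathbf 1$ is the all-ones vector. The number of positive eigenvalues of a symmetric matrix $M$ is $n_+(M)$. Running times count bit operations. Data are assumed rational only in algorithmic statements.

### 1.4 Outline

Section 2 contains a maximality criterion, the definition of the defect, and the algorithmic results we cite. Section 3 treats a single aggregated inequality. Section 4 proves the Carathéodory-type theorem, and Section 5 uses it to construct maximal sets and their cuts. Section 6 examines the dependence on $k$ and $\delta$, and Section 7 lists open questions. Two routine proofs are in the appendix.

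## 2 Preliminaries

### 2.1 Techniques for proving maximality

We use the following standard facts, which are proved in the appendix.

**Lemma 1.** *Let $K\subseteq\mathbb R^p$ be convex with $0\in\operatorname{int}(K)$.*

*(a) We have $\operatorname{int}(\operatorname{cl}K)=\operatorname{int}(K)$, $K\subseteq\operatorname{cl}(\operatorname{int}K)$, and $\tau K\subseteq\operatorname{int}(K)$ for $0\le\tau<1$.*

*(b) If $L\subseteq K$ is a linear subspace, then $\operatorname{int}(K)+L=\operatorname{int}(K)$.*

*(c) The interior of $\operatorname{conv}(K\cup\{y_1,\dots,y_m\})$ consists of the points $v+\sum_{l=1}^m\theta_ly_l$ with $\theta_l\ge0$, $\theta_0:=1-\sum_{l=1}^m\theta_l>0$ and $v\in\theta_0\operatorname{int}(K)$.*

*(d) For any $X\subseteq\mathbb R^p$, each interior point of $\operatorname{conv}(X)$ is interior to $\operatorname{conv}(F)$ for some finite $F\subseteq X$. Consequently, the union of a chain of $S$-free sets is $S$-free, and every $S$-free set lies in a maximal one.*

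Let $C_0$ be $S$-free with $0\in\operatorname{int}(C_0)$, and let $x_1,x_2,\dots$ be a finite or infinite sequence of points. Start with $X_0=\emptyset$. At step $j$, we *accept* $x_j$ if
$$\operatorname{conv}(C_0\cup X_{j-1}\cup\{x_j\})\text{ is }S\text{-free}.\tag{3}$$
In that case $X_j=X_{j-1}\cup\{x_j\}$, and otherwise $X_j=X_{j-1}$. Each $x_j$ may depend on the earlier answers. Let $X=\bigcup_jX_j$.

**Proposition 1.** *Let $K=\operatorname{conv}(C_0\cup X)$.*

*(a) $K$ lies in a maximal $S$-free set. Any such set contains $x_j$ if and only if $x_j$ is accepted.*

*(b) If the sequence is dense in $\mathbb R^p$, then $\operatorname{cl}(K)$ is maximal $S$-free.*

*(c) Every maximal $S$-free set $C\supseteq C_0$ arises as in (b) from some sequence of rational points.*

*Proof.* (a) The set $K$ is the union of a chain of $S$-free sets, so Lemma 1(d) gives the first claim. Let $C\supseteq K$ be any $S$-free set. It contains the accepted points. If $x_j\in C$, then the set in (3) lies in $C$, so $x_j$ is accepted.

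(b) The set $\operatorname{cl}(K)$ is $S$-free by Lemma 1(a). If $C\supseteq\operatorname{cl}(K)$ is $S$-free, then every $x_j\in\operatorname{int}(C)$ is accepted. By density, $\operatorname{int}(C)\subseteq\operatorname{cl}(K)$, and hence $C\subseteq\operatorname{cl}(K)$.

(c) Let $x\notin C$ be rational. By maximality, $\operatorname{conv}(C\cup\{x\})$ is not $S$-free. It has the same closure, and hence the same interior, as $\operatorname{conv}((C\cap\mathbb Q^p)\cup\{x\})$. By Lemma 1(d), there is a finite set $F_x\subseteq C\cap\mathbb Q^p$ such that $\operatorname{conv}(F_x\cup\{x\})$ is not $S$-free.

Enumerate $\mathbb Q^p$, and insert the points of $F_x$ just before each $x\notin C$. By induction, exactly the points of $C\cap\mathbb Q^p$ are accepted. Since $C$ is closed by maximality, $\operatorname{cl}(K)=C$. ∎

Proposition 1 holds for every closed $S$, and the whole difficulty lies in testing (3). For example, let $A$ be the adjacency matrix of a graph and let $S=\{s: s^{\mathsf T}As\ge1-1/t\}$, where $t\ge2$ is an integer. Then $\Delta(\{e_1,\dots,e_p\})$ meets $S$ if and only if the graph has a clique of size $t$ [MoS65]. Our plan is to choose $C_0$ so that the test becomes easy, no matter which points are accepted later.

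### 2.2 Aggregations and the defect

For $\lambda\in\mathbb R^k_+$ let $q_\lambda=\sum_i\lambda_iq_i$, with coefficients $Q_\lambda,b_\lambda,c_\lambda$. Define
$$S_\lambda=\{s:q_\lambda(s)\le0\}\supseteq S,\qquad M_\lambda=\begin{pmatrix}c_\lambda&b_\lambda^{\mathsf T}\\ b_\lambda&Q_\lambda\end{pmatrix}.$$

**Definition 1.** Let
$$\nu=\max\{n_+(M_\lambda):\lambda\ge0\},\qquad\bar\nu=\max\{n_+(M_\lambda):\lambda\ge0,\ c_\lambda>0\}.$$
The *defect* of the system (2) is $\delta=\nu-\bar\nu$.

Both $\nu$ and $\bar\nu$ lie between $1$ and $p+1$, and both may be large. Only their difference enters the exponent of the running time.

**Proposition 2.**

*(a) If no constraint is slack, then $\delta=0$.*

*(b) In general, $\delta\le1+\sum_{i:\,c_i<0}n_+(Q_i)$.*

*(c) If $s=(x,y)$ and each $q_i$ is the sum of a bilinear form $2x^{\mathsf T}A_iy$ and an affine function, then $\delta\le1$.*

*Proof.* A small perturbation of a matrix cannot decrease $n_+$. Adding a small multiple of a violated constraint to an aggregation therefore shows that
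$$n_+(M_\lambda)\le\bar\nu\quad\text{whenever }\lambda\ge0\text{ and }c_\lambda\ge0.\tag{4}$$
This proves (a).

For (b), recall that $n_+$ is subadditive and that $n_+(Q_\lambda)\le n_+(M_\lambda)\le n_+(Q_\lambda)+1$ by interlacing. Obtain $\lambda'$ from $\lambda$ by setting the multipliers of the slack constraints to zero. Then
$$n_+(M_\lambda)\le1+n_+(Q_{\lambda'})+\sum_{i:\,c_i<0}n_+(Q_i),$$
and $n_+(Q_{\lambda'})\le n_+(M_{\lambda'})\le\bar\nu$ by (4).

In case (c), $n_+(Q_\lambda)$ equals the rank of $\sum_i\lambda_iA_i$. The largest such rank, say $r$, is attained outside the zero set of a nonzero polynomial in $\lambda$. It is therefore attained in the nonempty open set $\{\lambda>0:c_\lambda>0\}$. Thus $r\le\bar\nu\le\nu\le r+1$. ∎

**Remark 1.** Every system has a natural relaxation of defect zero. The cone $\{\lambda\ge0:c_\lambda\ge0\}$ is generated by the vectors $e_i$ with $c_i\ge0$ and the vectors $c_ie_j-c_je_i$ with $c_i>0>c_j$. These give at most $k^2$ aggregations, none of them slack. They define a set $S^+\supseteq S$ that lies in $S_\lambda$ for every violated aggregation $q_\lambda$. So for any system with fixed $k$, our results give cuts from maximal $S^+$-free sets in polynomial time.

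### 2.3 Algorithmic tools

**Theorem A** (Grigoriev and Pasechnik [GP05, Theorem 1.2 and Corollary 1.6]). *Consider $m$ equations or inequalities, weak or strict, of degree at most two in $n$ variables, with rational coefficients of total encoding length $\sigma$. Their solvability over $\mathbb R$ can be decided in time $(n+m)^{O(m)}\sigma^{O(1)}$.*

The cited result is stated for equations. To include inequalities, introduce new variables and replace $g\ge0$ by $g=z^2$, and $g>0$ by $g=z^2$, $zz'=1$.

**Theorem B** (Basu, Pollack and Roy [BPR96, Section 3 and the proof of Theorem 4.1.2]; see also [SZ09, Section 2.1]). *Consider $J$ integer polynomials in $k$ variables, of degree at most $D$ and with coefficients of bit length at most $\sigma$. In time $(JD)^{O(k)}\sigma^{O(1)}$ one can list the sign vectors in $\{-1,1\}^J$ that they realize, with a rational point realizing each of them.*

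**Theorem C** (Grötschel, Lovász and Schrijver [GLS88, Section 4.3]). *Let $K\subseteq\mathbb R^N$ be a compact convex set, given with a ball inside it, a ball containing it, and an oracle that correctly asserts either $x\in K$ or $x\notin\operatorname{int}(K)$ for each rational $x$. Given rational $w$ and $\eta>0$, one can find in oracle-polynomial time a rational point $x'$ within distance $\eta$ of $K$ such that $w^{\mathsf T}x'\le w^{\mathsf T}x+\eta$ whenever the ball of radius $\eta$ around $x$ lies in $K$.*

## 3 Maximal quadratic-free sets for a single aggregation

The starting set $C_0$ will come from one aggregation. We need it to contain a large subspace of the following kind.

**Definition 2.** A linear subspace $L\subseteq\mathbb R^p$ is *positive* if $M_\lambda$ is positive definite on $\mathbb R\times L$ for some $\lambda\ge0$.

**Lemma 2.** *If $L$ is positive, then $0\notin S+L$, the set $S\cap(B+L)$ is compact for every compact $B$, and $S+L$ is closed.*

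*Proof.* Take $\lambda$ as in Definition 2. Then $q_\lambda>0$ on $L$, which gives the first claim.

Since $Q_\lambda$ is positive definite on $L$, there are $a,a'>0$ such that $q_\lambda(x+u)\ge a\|u\|^2-a'(1+\|u\|)$ for all $x\in B$ and $u\in L$. Hence the closed set $S\cap(B+L)$ is bounded.

Finally, suppose that $x_n\to x$ and $x_n-s_n\in L$ with $s_n\in S$. The second claim, with $B=\{x,x_1,x_2,\dots\}$, shows that a subsequence of $(s_n)$ converges to some $s\in S$. Then $x-s\in L$. ∎

Fix $\lambda\ge0$ with $c_\lambda>0$, and abbreviate $Q=Q_\lambda$, $b=b_\lambda$, $c=c_\lambda$. Choose linear coordinates $\xi_1,\dots,\xi_p$ on $\mathbb R^p$ in which
$$s^{\mathsf T}(cQ-bb^{\mathsf T})s=\sum_jd_j\xi_j^2,\qquad b^{\mathsf T}s=\sum_j\beta_j\xi_j.$$
Let $I=\{j:d_j>0\}$ and $\kappa=1+\sum_{j\in I}\beta_j^2/d_j$. Define
$$\ell(s)=\sum_{j\notin I}\beta_j\xi_j,\qquad\psi(s)=\Big(\kappa\sum_{j\notin I}|d_j|\,\xi_j^2\Big)^{1/2},$$
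and
$$L_\lambda=\{s:\xi_j=0\text{ for all }j\notin I\},\qquad C_0=\{s:\psi(s)\le c+\ell(s)\}.\tag{5}$$

**Theorem 1.** *The subspace $L_\lambda$ is positive and has dimension $n_+(M_\lambda)-1$. The set $C_0$ is maximal $S_\lambda$-free, and $L_\lambda\subseteq\operatorname{int}(C_0)$.*

*Proof.* The first statement follows from the identity
$$c\,(t,s)^{\mathsf T}M_\lambda(t,s)=(ct+b^{\mathsf T}s)^2+\sum_jd_j\xi_j^2.$$
By the Cauchy–Schwarz inequality, every real number $a$ satisfies
$$\Big(a+\sum_{j\in I}\beta_j\xi_j\Big)^2+\sum_{j\in I}d_j\xi_j^2\ \ge\ \frac{a^2}{\kappa},$$
with equality at $\xi_j=-a\beta_j/(\kappa d_j)$. Taking $a=c+\ell(s)$ gives
$$\min_{u\in L_\lambda}q_\lambda(s+u)=\frac{(c+\ell(s))^2-\psi(s)^2}{c\,\kappa}.\tag{6}$$
The function $\psi-\ell$ is sublinear and $c>0$. So $C_0$ is convex, and its interior is $\{s:\psi(s)<c+\ell(s)\}$. This interior contains $L_\lambda$, and it misses $S_\lambda$ by (6).

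Now let $C\supseteq C_0$ be convex and let $y\in C\setminus C_0$. Some point $x=\tau y$ with $0<\tau<1$ satisfies $\psi(x)=c+\ell(x)$. By (6), $x+L_\lambda$ meets $S_\lambda$. By Lemma 1(a) and (b), $x+L_\lambda\subseteq\operatorname{int}(C)$. Thus $C$ is not $S_\lambda$-free. ∎

**Remark 2.** We do not claim that $C_0$ is new. It is a slice of the maximal cone of [MS19, Theorem 7] for a particular diagonalization. We chose this diagonalization so that the slice contains a positive subspace of dimension $n_+(M_\lambda)-1$.

## 4 Systems of quadratics modulo a positive subspace

### 4.1 Aggregating is not enough

**Example 1.** Let $0<\gamma<1$ and
$$q_1=(1+s_1)(1-s_1+\gamma s_2),\qquad q_2=(1+s_2)(1-s_2+\gamma s_1).$$
We minimize $s_1+s_2$ over $S\cap\mathbb R^2_+$, so the rays are $e_1$ and $e_2$. Both constraints are violated at the origin.

We have $q_1(2,0)=-3$ and $q_2(2,0)=1+2\gamma<3$. Hence $(2,0)\in S_\lambda$ if $\lambda_1\ge\lambda_2$, and by symmetry $(0,2)\in S_\lambda$ otherwise. So every cut (1) obtained from an $S_\lambda$-free set has a coefficient of at least $1/2$. The point $(2,2)$ satisfies all these cuts, for all $\lambda$, and together they prove a lower bound of at most $4$.

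In contrast, consider the triangle
$$C_\gamma=\{s: s_1\ge-1,\ s_2\ge-1,\ (1-\gamma)(s_1+s_2)\le2\}.$$
In its interior, the first factors of $q_1$ and $q_2$ are positive and the second factors have a positive sum. Thus $C_\gamma$ is $S$-free. It is maximal by [MS19, Theorem 2], because the points $(-1,1)$, $(1,-1)$ and $(1,1)/(1-\gamma)$ of $S$ lie in the relative interiors of its three edges. Its cut is $s_1+s_2\ge2/(1-\gamma)$. This bound is the optimal value, and it tends to infinity as $\gamma\to1$. ∎

### 4.2 Local minimizers of the violation

We measure the violation of the system by
$$\Phi(s)=\sum_{i=1}^k\big(q_i(s)\big)_+^3,\qquad\text{where }a_+=\max\{a,0\}.$$
This function is twice continuously differentiable and vanishes exactly on $S$. If it has a positive local minimum on a high-dimensional affine subspace, in the sense made precise below, then some aggregation must have many positive eigenvalues.

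**Lemma 3.** *Let $A\subseteq\mathbb R^p$ be an affine subspace, and let $\Omega\subseteq A$ be a compact set disjoint from $S$. Suppose that some $z_0\in\Omega$ satisfies $\Phi(z_0)<\Phi(s)$ for all $s\in\partial_A\Omega$. Then $\dim A\le\nu+k-2$.*

*Proof.* For $\eta>0$ let
$$g_i(s)=q_i(s)-\eta(1+\|s\|^2),\qquad\Phi_\eta=\sum_i(g_i)_+^3.$$
As $\eta\to0$, the functions $\Phi_\eta$ converge to $\Phi$ uniformly on $\Omega$. By compactness, we can fix $\eta$ so that $\Phi_\eta>0$ on $\Omega$ and $\Phi_\eta>\Phi_\eta(z_0)$ on $\partial_A\Omega$. A minimizer $z$ of $\Phi_\eta$ over $\Omega$ is then a local minimizer over $A$.

Put $\mu_i=3(g_i(z))_+^2\ge0$ and $g=\sum_i\mu_ig_i$. Then $g(z)=3\Phi_\eta(z)>0$, and in particular $\mu\ne0$. Moreover,
$$\nabla\Phi_\eta(z)=\nabla g(z),\qquad\nabla^2\Phi_\eta(z)=\nabla^2g+6\sum_i(g_i(z))_+\,\nabla g_i(z)\nabla g_i(z)^{\mathsf T}.$$

Let $V$ be the linear subspace parallel to $A$. The first-order condition says that $\sum_i\mu_i\nabla g_i(z)^{\mathsf T}v=0$ for all $v\in V$. So the $k$ linear forms $v\mapsto\nabla g_i(z)^{\mathsf T}v$ are linearly dependent on $V$. Their common kernel $T\subseteq V$ therefore satisfies
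$$\dim T\ge\dim A-(k-1).$$

For $v\in T$ we have $\nabla g(z)^{\mathsf T}v=0$, and the second-order condition gives $v^{\mathsf T}\nabla^2g\,v\ge0$. The matrix of the homogenization of $g$ is $G=M_\mu-\eta\|\mu\|_1\mathrm{Id}$. For $t\in\mathbb R$ and $v\in T$ we obtain
$$(t,\,tz+v)^{\mathsf T}G\,(t,\,tz+v)=t^2g(z)+t\,\nabla g(z)^{\mathsf T}v+\tfrac12v^{\mathsf T}\nabla^2g\,v\ \ge\ 0.$$
Thus $G$ is positive semidefinite on a subspace of dimension $\dim T+1$, and $M_\mu$ is positive definite on that subspace. We conclude that
$$\nu\ge n_+(M_\mu)\ge\dim T+1\ge\dim A-k+2.\qquad∎$$

### 4.3 A Carathéodory-type theorem

**Theorem 2.** *Let $L$ be a positive subspace and let $h=k+\nu-1-\dim L$. If $X\subseteq\mathbb R^p$ and $\Delta(X)$ meets $S+L$, then $\Delta(Y)$ meets $S+L$ for some $Y\subseteq X$ with $|Y|\le h$.*

*Proof.* Let $Y=\{y_1,\dots,y_m\}$ be a smallest finite subset of $X$ such that $\Delta(Y)$ meets $S+L$. By Lemma 2, $m\ge1$.

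We first show that $y_1,\dots,y_m$ are linearly independent modulo $L$. Suppose that $\sum_j\zeta_jy_j\in L$ with $\zeta\ne0$. Changing the sign of $\zeta$ if necessary, we may assume $\sum_j\zeta_j\ge0$, so $\zeta$ has a positive entry. Take $\theta\ge0$ with $\sum_j\theta_j\le1$ and $\sum_j\theta_jy_j\in S+L$. Let $a\ge0$ be the largest number with $\theta-a\zeta\ge0$. The vector $\theta-a\zeta$ has the same properties as $\theta$, and one of its entries is zero. This contradicts the choice of $Y$.

Hence every point $s$ of $W=\operatorname{span}(Y)+L$ can be written uniquely as $s=\sum_j\theta_j(s)y_j+u$ with $u\in L$. Let $t(s)=\sum_j\theta_j(s)$. The set
$$Z=S\cap(\Delta(Y)+L)$$
is nonempty, and it is compact by Lemma 2. By the choice of $Y$, every $\theta_j$ is positive on $Z$. Let $s^*$ minimize $t$ over $Z$, and put $t^*=t(s^*)\in(0,1]$. Choose $R>\max_{s\in Z}\|s\|$ and define
$$A=\{s\in W:t(s)=t^*\},\qquad\Omega=\{s\in A:\|s\|\le R,\ \theta_j(s)\ge0\text{ for all }j\}.$$
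Then $\dim A=m+\dim L-1$, the set $\Omega$ is compact, and $s^*\in\Omega\subseteq\Delta(Y)+L$.

A point $s\in\partial_A\Omega$ has $\|s\|=R$, or $\theta_j(s)=0$ for some $j$. So it is not in $Z$, and therefore not in $S$. Thus $\Phi$ is positive on the compact set $\partial_A\Omega$, while $\Phi(s^*)=0$. By uniform continuity, there is $\tau\in(0,1)$ such that
$$\Phi(\tau s^*)<\Phi(\tau s)\quad\text{for all }s\in\partial_A\Omega.$$
The set $\tau\Omega$ lies in $\Delta(Y)+L$, and $t$ takes the value $\tau t^*<t^*$ on it. By the choice of $t^*$, it is disjoint from $S$. Lemma 3, applied to $\tau A$, $\tau\Omega$ and $\tau s^*$, gives $m+\dim L-1\le\nu+k-2$. That is, $m\le h$. ∎

The multiplier $\mu$ found in Lemma 3 may be unrelated to the multiplier that makes $L$ positive. The proof compares only dimensions, so the quadratics need not share any direction of convexity or concavity.

**Corollary 1.** *Let $L$ and $h$ be as in Theorem 2. Let $K$ be convex with $L\subseteq\operatorname{int}(K)$, and let $X\subseteq\mathbb R^p$. Then $\operatorname{conv}(K\cup X)$ is $S$-free if and only if $\operatorname{conv}(K\cup Y)$ is $S$-free for every $Y\subseteq X$ with $|Y|\le h$.*

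*Proof.* Necessity is clear. For sufficiency, suppose that $s\in S$ is interior to $\operatorname{conv}(K\cup X)$. Then $s\in\tau\Delta(K\cup X)$ for some $\tau\in(0,1)$. Apply Theorem 2 to $\tau(K\cup X)$. It gives $Y'\subseteq K\cup X$ with $|Y'|\le h$ such that $\tau\Delta(Y')+L$ meets $S$.

Let $K'=\operatorname{conv}(K\cup(Y'\cap X))$. By Lemma 1(a) and (b),
$$\tau\Delta(Y')+L\subseteq\tau K'+L\subseteq\operatorname{int}(K').$$
So $K'$ is not $S$-free. ∎

## 5 Maximal $S$-free sets for systems of quadratics

### 5.1 Set-up

The number $h$ is smallest when $L$ is largest. We therefore fix $\lambda\ge0$ with
$$c_\lambda>0\quad\text{and}\quad n_+(M_\lambda)=\bar\nu,\tag{7}$$
and we take $L=L_\lambda$ and $C_0$ from (5). By Theorem 1, $C_0$ is $S$-free and $\dim L=\bar\nu-1$. Consequently,
$$h=k+\delta.$$
The next lemma is proved in the appendix.

**Lemma 4.** *For a rational system of encoding length $\sigma$, one can compute in time $\sigma^{O(k)}$ a rational $\lambda$ satisfying (7), together with rational descriptions of $L$, $\ell$ and $\psi^2$.*

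For a set $Y=\{y_1,\dots,y_m\}$, consider the following system in the variables $v\in\mathbb R^p$ and $\theta\in\mathbb R^m$, where $\theta_0$ abbreviates $1-\sum_{l=1}^m\theta_l$:
$$
\begin{aligned}
&q_i\Big(v+\sum_{l=1}^m\theta_ly_l\Big)\le0\quad(i=1,\dots,k),\qquad\theta_1,\dots,\theta_m\ge0,\\
&\theta_0>0,\qquad c\theta_0+\ell(v)>0,\qquad(c\theta_0+\ell(v))^2>\psi(v)^2.
\end{aligned}\tag{8}
$$
It has $k+m+3$ constraints, each of degree at most two. We process points $x_1,x_2,\dots$ as in Section 2.1, using the following rule.

> **Acceptance rule.** Accept $x_j$ if and only if (8) is infeasible for every $Y\subseteq X_{j-1}\cup\{x_j\}$ with $|Y|\le k+\delta$.

### 5.2 Maximality and efficient separation

**Theorem 3.** *Let $S$ be any set of the form (2) with $0\notin S$. Apply the acceptance rule to a finite or infinite sequence of points, possibly chosen adaptively, and let $X$ be the set of accepted points.*

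*(a) There is a maximal $S$-free set $C\supseteq C_0$, with $0\in\operatorname{int}(C)$, that contains $x_j$ if and only if $x_j$ is accepted.*

*(b) If the sequence is dense, then $C=\operatorname{cl}\operatorname{conv}(C_0\cup X)$. Every maximal $S$-free set containing $C_0$ arises in this way.*

*(c) For rational data, step $j$ takes time $(p+k+|X_{j-1}|)^{O(k+\delta)}\sigma_j^{O(1)}$, where $\sigma_j$ is the total encoding length of the system, $C_0$, $X_{j-1}$ and $x_j$.*

*Proof.* The second line of (8) says that $\theta_0>0$ and $v\in\theta_0\operatorname{int}(C_0)$. By Lemma 1(c), the system (8) is infeasible exactly when $\operatorname{conv}(C_0\cup Y)$ is $S$-free. By Corollary 1, the acceptance rule is then equivalent to (3). Parts (a) and (b) follow from Proposition 1.

For (c), there are at most $(|X_{j-1}|+2)^h$ sets $Y$. Each gives a system with $O(h)$ constraints and at most $p+h$ variables, where $h=k+\delta\le k+p$. Apply Theorem A to each of these systems. ∎

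When $k=1$, the set $C_0$ is already maximal. Then $C=C_0$ for every sequence, and (5) is a closed formula for it. For general $k$, we obtain the cut by choosing the points $x_j$ on the rays.

**Theorem 4.** *Let the system (2), the rays $r_1,\dots,r_N$ and a tolerance $\varepsilon>0$ be rational, with total encoding length $\sigma$. In time $\sigma^{O(k+\delta)}$ one can compute $\alpha\in\mathbb Q^N$ for which there is a maximal $S$-free set $C$, with $0\in\operatorname{int}(C)$, such that*
$$\alpha_j-\varepsilon\ \le\ \rho_C(r_j)\ \le\ \alpha_j\qquad(j=1,\dots,N).\tag{9}$$
*In particular, $\sum_j\alpha_j\theta_j\ge1$ is a valid cut. For fixed $k$, the time is polynomial if every slack constraint is concave, and also if the system is bilinear.*

*Proof.* Apply Lemma 4. By (5), $\rho_{C_0}(r)=(\psi(r)-\ell(r))_+/c$. So the integer
$$U=\max_j\left\lceil\frac{1+\psi(r_j)^2+|\ell(r_j)|}{c}\right\rceil\tag{10}$$
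exceeds every $\rho_{C_0}(r_j)$.

Process the rays in order, within a single run of the acceptance rule. For the ray $r_j$, start with the interval $[0,U]$. While the interval is longer than $\varepsilon$, let $a$ be its midpoint and present the point $r_j/a$. Keep the lower half of the interval if the point is accepted, and the upper half otherwise. Let $\alpha_j$ be the final upper endpoint.

Let $C$ be the maximal set that Theorem 3(a) gives for the whole run. Since $C\supseteq C_0$, we have $\rho_C(r_j)\in[0,U]$. Acceptance of $r_j/a$ implies $\rho_C(r_j)\le a$, and rejection implies $\rho_C(r_j)\ge a$. So $\rho_C(r_j)$ stays in the current interval, which proves (9).

The number of presented points and their encoding lengths are $\sigma^{O(k)}$. Since $0\in C_0$, keeping only the farthest accepted point on each ray does not change the convex hull in (3). Thus at most $N$ points are stored at any time, and Theorem 3(c) gives the time bound. The last claim follows from Proposition 2. ∎

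### 5.3 Choosing the best cut

For $k\ge2$ there may be many maximal sets around $L$. Let $\mathcal C_L$ be the family of all maximal $S$-free sets whose interior contains $L$. These sets need not contain $C_0$. We can optimize over the whole family within the same time bound.

**Theorem 5.** *Add positive integer weights $w_1,\dots,w_N$ to the input of Theorem 4, and let*
$$\omega=\inf_{C\in\mathcal C_L}\sum_jw_j\rho_C(r_j).$$
*In time $\sigma^{O(k+\delta)}$ one can compute $\alpha\in\mathbb Q^N$ such that $w^{\mathsf T}\alpha\le\omega+\varepsilon$ and (9) holds for some $C\in\mathcal C_L$.*

*Proof.* Let $\mathcal A$ be the set of vectors $\alpha$ for which some $C\in\mathcal C_L$ satisfies $\rho_C(r_j)<\alpha_j$ for all $j$. Then $\omega=\inf_{\alpha\in\mathcal A}w^{\mathsf T}\alpha$ and $\mathcal A+\mathbb R^N_+=\mathcal A$. We claim that
$$\alpha\in\mathcal A\iff\alpha>0\ \text{ and }\ \Delta(\{r_1/\alpha_1,\dots,r_N/\alpha_N\})\cap(S+L)=\emptyset.\tag{11}$$

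Suppose that $C$ witnesses $\alpha\in\mathcal A$. Then the polytope in (11) lies in $\operatorname{int}(C)$, which misses $S+L$ by Lemma 1(b). Conversely, suppose that the polytope misses $S+L$. As $S+L$ is closed, so does the sum $K$ of the polytope and a small open ball. Then $K+L$ is $S$-free, and any maximal $S$-free set containing it witnesses $\alpha\in\mathcal A$. This proves (11).

The right-hand side of (11) says that $\alpha>0$ and that $\alpha^{\mathsf T}\theta>1$ for every $\theta\ge0$ with $\sum_j\theta_jr_j\in S+L$. Hence $\mathcal A$ is convex.

By Theorem 2, a vector $\alpha>0$ lies in $\mathcal A$ if and only if, for every index set $J$ with $|J|\le k+\delta$, the system
$$\theta\in\mathbb R^J_+,\qquad\sum_{j\in J}\alpha_j\theta_j\le1,\qquad q_i\Big(u+\sum_{j\in J}\theta_jr_j\Big)\le0\quad(i=1,\dots,k)$$
has no solution with $u\in L$. After expressing $u$ in a basis of $L$, we can decide this with Theorem A. The time is $(p+k+N)^{O(k+\delta)}$ times a polynomial in the encoding lengths.

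Take $U$ from (10). Since $C_0$ extends to a member of $\mathcal C_L$, we have $U\mathbf 1\in\mathcal A$. The convex body
$$\mathcal K=\operatorname{cl}(\mathcal A)\cap[0,\ U\|w\|_1+2]^N$$
therefore contains the unit ball around $(U+1)\mathbf 1$. Testing membership in $\mathcal A$ and in the box provides the oracle that Theorem C requires.

Let $\eta=\min\{1,\varepsilon\}/(4\|w\|_1)$. The value $\omega$ is attained at some $\alpha^*\in\operatorname{cl}(\mathcal A)$, and the entries of $\alpha^*$ are at most $\omega\le U\|w\|_1$. Thus the ball of radius $\eta$ around $\alpha^*+\eta\mathbf 1$ lies in $\mathcal K$. Theorem C returns $\alpha'$ within distance $\eta$ of $\mathcal K$ such that $w^{\mathsf T}\alpha'\le\omega+\eta\|w\|_1+\eta$. The vector $\alpha=\alpha'+2\eta\mathbf 1$ then lies in $\mathcal A$ and satisfies $w^{\mathsf T}\alpha\le\omega+\varepsilon$.

Finally, let $C$ witness $\alpha\in\mathcal A$. The terms $w_j(\alpha_j-\rho_C(r_j))$ are positive, and their sum is at most $w^{\mathsf T}\alpha-\omega\le\varepsilon$. Since $w_j\ge1$, this gives (9). ∎

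**Example 2.** We return to Example 1. For $\lambda_1+\lambda_2=1$ we have $c_\lambda=1$. The matrix $Q_\lambda-b_\lambda b_\lambda^{\mathsf T}$ has negative trace and determinant $\lambda_1\lambda_2(1+\gamma)(2-\gamma)^2/4\ge0$, so it is negative semidefinite. Hence $L=\{0\}$ and $C_\gamma\in\mathcal C_L$.

With $w=(1,1)$, Theorem 5 returns a cut with $\alpha_1+\alpha_2\le1-\gamma+\varepsilon$. This single cut proves $s_1+s_2\ge1/(1-\gamma+\varepsilon)$. For $\gamma$ close to $1$ and small $\varepsilon$, that bound exceeds the one from all aggregations by an arbitrarily large factor. ∎

## 6 On the number of constraints and the defect

We first show that Theorem 2 cannot be improved for systems of violated constraints.

**Example 3.** In $\mathbb R^k$, let $q_i(s)=1-s_i^2-\|s\|^2/(2k^2)$ for $i=1,\dots,k$. Every line through the origin meets $S$, so $L=\{0\}$ is the only subspace that avoids $S$. Here $\nu=1$ and $h=k$.

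For $X=\{ke_1,\dots,ke_k\}$, the simplex $\Delta(X)$ contains the point $\mathbf 1\in S$. However, $q_i\ge1/2$ on $\Delta(X\setminus\{ke_i\})$. So all $k$ points are needed. ∎

With one indefinite slack constraint, no bound in terms of $k$ alone is possible, whichever subspace is used.

**Example 4.** Let $p\ge2$, write $s=(x,t)\in\mathbb R^{p-1}\times\mathbb R$, and take
$$q_1=4-\|x\|^2-t^2,\qquad q_2=\tfrac14\|x\|^2-(t-1)(t-3).$$
Every point of norm $2$ with $t\le0$ lies in $S$. So again only $L=\{0\}$ avoids $S$.

Let $x_1,\dots,x_p$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{p-1}$, and let $X=\{(x_j,3):j=1,\dots,p\}$. On $\Delta(X)$ we have $q_1>0$ when $t\le1$. When $1<t\le3$, we have $q_2>0$ except at $(0,3)$. Thus $\Delta(X)\cap S=\{(0,3)\}$, and this point requires all $p$ elements of $X$. ∎

Finally, the dependence of the running time on $k$ is unavoidable.

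**Theorem 6.** *Consider the problem of computing a vector $\alpha$ that satisfies (9) for some maximal $S$-free set with the origin in its interior. Restrict it to systems with $\delta=0$ and to the rays $e_1,\dots,e_p$. This problem is NP-hard when $k$ is part of the input. Unless the Exponential Time Hypothesis fails, it cannot be solved in time $F(k)\,\sigma^{o(k)}$ for any function $F$.*

*Proof.* Take a Subset Sum instance with $n$ positive integers and target $B$. Split the integers into $d$ groups of size at most $\lceil n/d\rceil$. Let $D_l$ be the diagonal matrix that lists all subset sums of group $l$. With scalar variables $z,t_l$ and vector variables $u_l$, consider the system
$$z\ge1,\qquad\sum_lt_l=Bz,$$
$$\|u_l\|^2=z^2,\qquad u_l^{\mathsf T}D_lu_l=zt_l,\qquad u_l^{\mathsf T}D_l^2u_l=t_l^2\qquad(l=1,\dots,d).$$
It amounts to $k=6d+3$ inequalities. At the origin, the first is violated and the others are tight, so $\delta=0$.

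In any solution we have $u_l\ne0$ and
$$\|D_lu_l-(t_l/z)u_l\|^2=t_l^2-2t_l^2+t_l^2=0.$$
So each $t_l/z$ is a diagonal entry of $D_l$, and these entries sum to $B$. For a no-instance, therefore, $S=\emptyset$. The only maximal $S$-free set is then $\mathbb R^p$, and every $\alpha_j$ is at most $\varepsilon$.

For a yes-instance, there is a nonnegative solution in which $z=1$ and each $u_l$ is a coordinate vector. Its coordinates sum to $1+d+B$. Since the cut is valid, some $\alpha_j$ is at least $1/(1+d+B)$. The tolerance $\varepsilon=1/(2+2d+2B)$ distinguishes the two cases.

Taking $d=n$ proves NP-hardness. Under the Exponential Time Hypothesis, there is $\gamma>0$ such that Subset Sum cannot be solved in time $2^{\gamma n}$ times a polynomial in the input length. This follows from the sparsification lemma [IPZ01] and the standard reduction from 3-SAT, whose number of items is linear in the number of variables and clauses. For fixed $d$, our instance has length $2^{O(n/d)}$ times a polynomial. An algorithm with running time $F(k)\sigma^{o(k)}$ would contradict the lower bound once $d$ is a large enough constant. ∎

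## 7 Summary and future work

We have extended efficient separation with maximal $S$-free sets from one violated quadratic inequality to any fixed number of them, and to bilinear systems with a fixed number of constraints. The construction starts from a violated aggregation with as many positive eigenvalues as possible. Once the corresponding subspace lies in the set, every obstruction to enlarging the set involves at most $k+\delta$ points.

Three questions remain open. First, we do not know whether the defect can be removed from the running time. Example 4 shows that a different method would be needed, but it is not a hardness result. Second, we do not know whether maximal sets with a closed formula always exist for $k\ge2$. Third, our algorithms call general routines of real algebraic geometry, and we make no claim about their practical speed. Two violated constraints are a natural first case for a specialized implementation, since only pairs of rays have to be examined.

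## A Appendix

*Proof of Lemma 1.* A convex combination of points of a convex set is an interior point whenever it gives positive weight to an interior point [Roc70, Theorem 6.1]. Part (a) follows from this fact and [Roc70, Theorem 6.3].

For (b), let $x\in\operatorname{int}(K)$ and $u\in L$. For small $\tau>0$, the point $x/(1-\tau)$ is interior to $K$. Hence so is
$$x+u=(1-\tau)\frac{x}{1-\tau}+\tau\,\frac u\tau.$$

The points listed in (c) are interior by the same fact. Conversely, an interior point can be written as $\tau(\mu_0v'+\sum_{l\ge1}\mu_ly_l)$, where $0<\tau<1$, $v'\in K$, and the $\mu_l$ are convex weights. Put $\theta_l=\tau\mu_l$ for $l\ge1$ and $v=\tau\mu_0v'$. Then $\theta_0=1-\tau+\tau\mu_0>\tau\mu_0$, so $v/\theta_0\in\operatorname{int}(K)$ by (a).

For (d), enclose the point in the interior of a simplex contained in $\operatorname{conv}(X)$. Each vertex of the simplex is a convex combination of finitely many points of $X$, and these points form $F$. A finite subset of the union of a chain lies in one member of the chain. So the union of a chain of $S$-free sets is $S$-free, and Zorn's lemma gives the last claim. ∎

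*Proof of Lemma 4.* The coefficients of the characteristic polynomial of $M_\lambda$ are polynomials in $\lambda$ of degree at most $p+1$. They can be computed by interpolation in time $\sigma^{O(k)}$. Let $\mathcal P$ consist of those that are not identically zero, together with $\lambda_1,\dots,\lambda_k$ and $c_\lambda$. Descartes' rule of signs is exact for real-rooted polynomials, so the signs of $\mathcal P$ at $\lambda$ determine $n_+(M_\lambda)$.

Small perturbations cannot decrease $n_+$. Hence the set
$$\{\lambda>0: c_\lambda>0,\ n_+(M_\lambda)=\bar\nu\}$$
is open and nonempty, and it contains a point at which no member of $\mathcal P$ vanishes. After we clear denominators, Theorem B returns a list that includes a rational point with the same signs. Among the listed points with $\lambda>0$ and $c_\lambda>0$, choose one with the largest $n_+(M_\lambda)$. It satisfies (7).

Finally, a rational symmetric matrix can be diagonalized by a rational congruence in polynomial time, using symmetric Gaussian elimination (see [Del23]). Applying this to $c_\lambda Q_\lambda-b_\lambda b_\lambda^{\mathsf T}$ gives rational coordinates $\xi$, and with them $L$, $\ell$ and $\psi^2$. ∎
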